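# Provably Near-Optimal Online SLA Decomposition When Decisions Are Faster Than Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—An orchestrator that splits an end-to-end Service Level Agreement (SLA) across network domains depends on two kinds of clocks: its decision cycle and the domains' feedback cycles. The existing regret analysis holds each decision until every domain has reported. We remove this requirement and let a report be a noisy time average over the decisions in its window. For a fixed number of domains with aligned cycles, and latency and cost functions in a Matérn kernel space, we determine the minimax regret and hard constraint violation up to logarithmic factors, for all cycle lengths and noise levels. The rate has four regimes, two of which arise only when decisions outpace feedback. If reports are accurate enough and the smoothness is below the request dimension, fast switching can reduce both metrics by a polynomial factor. No deterministic algorithm obtains this gain. For finite request sets, exact reports and unrestricted switching, we also determine the minimax rate for every kernel, up to logarithmic factors.**

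***Index Terms*—Network slicing; service level agreement; kernelized bandits; aggregated feedback; minimax regret**

## I. Introduction

A network slice crosses several domains, such as access, transport and core. Its orchestrator sends each domain a request and aims to meet an end-to-end latency target at the least total cost. The manuscript [14] formulates this task as constrained Bayesian Optimization (BO). A distinctive feature of its model is that domain $i$ reports every $\tau_i$ time units, while the orchestrator decides every $\tau_{\rm DM}$ time units. It proves upper bounds under the condition $\tau_{\rm DM}>\max_i\tau_i$.

This leaves open how fast the orchestrator should decide. It seems useless to act faster than one can observe, since the extra decisions are never measured individually. We show that it can be very useful, and we determine by how much.

### A. Challenges

*1) Pooled feedback:* A report that averages many decisions dilutes the signal of each one and adds the unknown values of all the others.

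*2) Hard constraints:* The SLA is charged at every instant, although only averages are seen. Moreover, a nearly feasible decision gives no upper bound on the optimal cost. We therefore cannot first collect all good candidates and then pool them. Candidates must be admitted gradually, and the pooled measurements must remain efficient as they arrive.

### B. Contributions

*1) The minimax rate for all clocks.* Suppose domain $i$ has $d_i$-dimensional requests, Matérn smoothness $\nu_i$ and report noise $\sigma_i$. For horizon $T$, put $a_i=\nu_i/d_i$, $N_i=T/\tau_i$ and $M=T/\tau_{\rm DM}$, and let $\tau_{\max}$ be the longest of all the cycles. Define

$$\epsilon_*=\min\Big\{1,\ \max_i\max\Big\{\Big(\frac{\sigma_i^2}{N_i}\Big)^{\frac{a_i}{2a_i+1}},\ \Big(\frac{\sigma_i}{N_i}\Big)^{\frac{a_i}{a_i+1}},\ N_i^{-a_i-\frac12},\ M^{-a_i}\Big\}\Big\}.\tag{1}$$

For a fixed number of domains with aligned cycles, the minimax regret and hard violation are both $\tilde\Theta(\tau_{\max}+T\epsilon_*)$ (Theorems 1 and 2).

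*2) Randomization is necessary.* For deterministic algorithms the rate is $\tilde\Theta(\tau_{\max}+T\epsilon_{\det})$, where

$$\epsilon_{\det}=\min\Big\{1,\ \max_i\max\Big\{\Big(\frac{\sigma_i^2}{N_i}\Big)^{\frac{a_i}{2a_i+1}},\ N_i^{-a_i},\ M^{-a_i}\Big\}\Big\}.\tag{2}$$

*3) Arbitrary kernels.* With finite request sets, exact reports and unrestricted switching, we characterize both rates for every kernel (Theorem 3). The randomized rate is then $\tilde O(\sqrt{\tau_{\max}T})$, whatever the information gain of the kernel.

## II. Background and Motivation

Suppose a domain has 64 candidate requests with known costs, except that one of them is secretly cheaper. Holding one request per window may take about 64 reports to find it. Cycling through half of the remaining candidates within each window takes six exact reports.

Two effects limit this idea. Noise can hide the diluted signal, which gives the second term of (1). The other costs are in fact unknown, which gives the third. Both terms are dominated by the other two when $\tau_{\rm DM}\ge\tau_i$.

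For a concrete case, take $\nu/d=1/2$, as with the exponential kernel and scalar requests. Let $\tau_{\rm DM}=1$, and let each report average $\tau$ samples with unit noise, so that $\sigma=\tau^{-1/2}$. The optimal regret and violation are

$$\tilde\Theta\big(T^{3/4}+T^{2/3}\tau^{1/6}+\tau\big).$$

For deterministic algorithms, and for algorithms that hold each decision for a whole window, they are $\tilde\Theta(T^{3/4}+\sqrt{\tau T})$. At $\tau=T^{4/5}$, the two rates are $T^{4/5}$ and $T^{9/10}$.

## III. Design

### A. System Model and Offline Problem

There are $D$ domains. Domain $i$ receives a request $x^i\in[0,1]^{d_i}$, which produces latency $f^i(x^i)$ and cost $g^i(x^i)$. These are measured from known baselines and may be negative. With $F(x)=\sum_i f^i(x^i)$, $G(x)=\sum_i g^i(x^i)$ and a known target $L$, the offline problem is

$$\mathrm{OPT}=\min\{G(x):F(x)\le L\}.\tag{3}$$

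**Assumption 1.** *At least one decision satisfies $F(x)\le L$.*

**Assumption 2.** *The functions $f^i,g^i$ lie in the unit ball of the reproducing kernel Hilbert space (RKHS) of a known Matérn kernel with smoothness $\nu_i>0$ and unit diagonal.*

In particular, $|f^i|,|g^i|\le1$. We assume neither convexity nor strict feasibility.

### B. Online Problem

All cycles lie in $[1,T]$, where $T\ge2$. They are *aligned*: for each $i$, one of $\tau_i$ and $\tau_{\rm DM}$ is an integer multiple of the other.

The decision $x(t)$ is constant on each *slot* $[n\tau_{\rm DM},(n+1)\tau_{\rm DM})$. It may depend on earlier reports and on fresh random bits. At the end of each *window* $W=[n\tau_i,(n+1)\tau_i)$, domain $i$ reports

$$\frac1{\tau_i}\int_W f^i(x^i(t))\,dt+\text{noise}\qquad\text{and}\qquad\frac1{\tau_i}\int_W g^i(x^i(t))\,dt+\text{noise}.$$

Given the past, each noise term is centered and $\sigma_i$-sub-Gaussian, with $\sigma_i\ge0$ known. For $\tau_{\rm DM}>\max_i\tau_i$, this is the feedback model of [14]. The regret and hard violation are

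$$R(T)=\int_0^T\big(G(x(t))-\mathrm{OPT}\big)\,dt,\qquad V(T)=\int_0^T\big(F(x(t))-L\big)^+dt.$$

The *minimax rate* is the infimum over algorithms of the worst-case value of $\max\{\mathbb ER(T),\mathbb EV(T)\}$. The worst case is over all admissible functions, targets and noise laws, including zero noise.

Constants $C,c>0$ depend only on $D$, the dimensions and the kernels. For failure probability $\delta$, put $\Lambda=\ln(eT/\delta)$, with $\delta=1/T$ in statements about expectations. The tilde notation hides such constants and powers of $\Lambda$.

"With high probability" means with failure probability at most $e^{-C\Lambda}$, for a suitably large $C$. We use only $\mathrm{poly}(T,\Lambda)$ such events, so all of them hold together with probability at least $1-\delta$.

## IV. Multiscale Surrogate Model

Our surrogate model has coefficients that each involve only a few function values, which allows them to be pooled. Fix one unknown function $h$, drop the domain index, and put $s=\nu+d/2$.

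The RKHS is the Sobolev space $H^s([0,1]^d)$ with an equivalent norm [17], so its unit ball is uniformly Hölder continuous. Partition $[0,1]^d$ into dyadic cubes of side $2^{-l}$, called *level $l$*. Let $\kappa_Q$ be the least uniform error on $Q$ in approximating $h$ by a polynomial of degree less than $s$.

The Bramble–Hilbert lemma, including its fractional version [7], gives $\kappa_Q\le C2^{-l\nu}|h|_{H^s(Q)}$ after Sobolev embedding and scaling. The squared seminorms on disjoint cubes sum to at most the global one. Hence

$$\sum_{Q\text{ of level }l}\kappa_Q^2\le C2^{-2l\nu}.\tag{4}$$

The surrogate receives successive subsets of a grid $\Gamma=\{0,1/q,\dots,1\}^d$, where $q\le CT^C$. Let $A$ be the union of the sets received so far. Let $\mu(x)\in\mathbb Z^r$ list the $r$ monomials of degree less than $s$, evaluated at $qx$.

For each cube $Q$ of level at most $l_*$, we maintain a barycentric spanner [3] $Z_Q\subseteq A\cap Q$, initially empty. Whenever $A$ grows, apply the following rules to the points $x\in A\cap Q$ until neither applies:

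- If $\mu(x)$ is outside the span of $\mu(Z_Q)$, add $x$ to $Z_Q$.
- Otherwise write $\mu(x)=\sum_{z\in Z_Q}\lambda_{Q,z}(x)\mu(z)$. If some $|\lambda_{Q,z}(x)|>2$, replace that $z$ by $x$.

For $x\in A\cap Q$, where $Q$ has level $l$, define

$$I_lh(x)=\sum_{z\in Z_Q}\lambda_{Q,z}(x)h(z),\qquad I_{-1}h=0.$$

The *details* of $Q$ are the numbers $\zeta_{Q,z}=h(z)-I_{l-1}h(z)$ for $z\in Z_Q$. Each is a known combination of at most $r+1$ values of $h$ on $A$, with coefficients in $[-2,2]$. A detail is identified by $Q$, $z$ and the current spanner of the parent of $Q$. It is *new* when this triple first occurs.

**Lemma 1 (Details).** *For every $x\in A$, with $Q_l$ the level-$l$ cube containing $x$,*

$$\Big|h(x)-\sum_{l=0}^{l_*}\sum_{z\in Z_{Q_l}}\lambda_{Q_l,z}(x)\,\zeta_{Q_l,z}\Big|\le C2^{-l_*\nu}.\tag{5}$$

*Over any sequence of received sets, level $l$ produces at most $C\Lambda2^{ld}$ details. Their squares sum to at most $C\Lambda2^{-2l\nu}$.*

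*Proof of Lemma 1.* The operator $I_l$ reproduces polynomials of degree less than $s$, and its coefficients are at most 2 in absolute value. Therefore

$$|h-I_lh|\le(1+2r)\kappa_Q\quad\text{on }A\cap Q.\tag{6}$$

On the parent of $Q$, the value $I_{l-1}h(x)$ is linear in $\mu(x)$. It follows that $I_lh(x)-I_{l-1}h(x)=\sum_z\lambda_{Q,z}(x)\zeta_{Q,z}$. Summing over $l$ and using (4) and (6) proves (5).

The Gram determinant of $\mu(Z_Q)$ is an integer between 1 and $CT^C$. Each replacement multiplies it by more than 4, and there are at most $r$ additions. Thus each spanner changes $O(\Lambda)$ times, and each cube produces $O(\Lambda)$ details.

By (6), each detail is at most $(1+2r)\kappa_{Q'}$ in absolute value, where $Q'$ is the parent. At level 0 it is at most 1. The last claim now follows from (4). □

## V. Algorithm Design and Theoretical Analysis

### A. Algorithm Overview

Algorithm 1 estimates the details of one function. Since most fine details are small, it tests them in blocks and splits a block only if the test detects a signal. Lemma 2 describes how a measurement is made.

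Algorithm 2 supplies the estimators with candidates. It performs a depth-first search over the binary expansion of the optimal cost, always trying the cheaper half first.

---

**Algorithm 1** Pooled Estimator for One Function

**Input:** accuracy $\epsilon\le2$ and a sequence of subsets of $\Gamma$

**Define:** $l_*$ is the least level for which the bound in (5) is at most $\epsilon/2$. With $\alpha/0=\infty$, put

$$\alpha=\frac{\epsilon}{4r(l_*+1)},\qquad m=\max\{1,\tau/\tau_{\rm DM}\},\qquad b=\max\{1,\lfloor\min\{m,\alpha/\sigma\}\rfloor\}.$$

**On receiving a set:**

1. Update the spanners. Divide the new details into blocks of size $b$, with at most one smaller block.
2. If a block contains one detail, measure it to accuracy $\alpha$.
3. For a larger block, measure $C\Lambda$ sums $\sum\pm\zeta$ with fresh random signs, each to accuracy $\alpha/4$. If all results lie in $[-\alpha/2,\alpha/2]$, estimate every detail in the block by zero. Otherwise halve the block and process both parts.
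4. Return the sum in (5), with the details replaced by their estimates.

---

**Algorithm 2** SLA Decomposition from Averaged Feedback

**Define:** $\epsilon_j=2D\,2^{-j}$, and $J$ is the least index with $\epsilon_J\le\epsilon_*$. Choose grids $\Gamma_i$ such that rounding changes $F$ and $G$ by at most $\epsilon_J$. For each depth $j<J$ and each of the $2D$ functions, keep one copy of Algorithm 1 with accuracy $\epsilon_j/D$.

**Search**$(j,\theta,S)$:

1. If $S$ is empty, return.
2. If $j=J$, play any decision in $S$ for the remaining time.
3. Send the coordinate projections of $S$ to the depth-$j$ estimators, one after another. Implement each request by a full decision containing it, taken from a current or earlier depth-$j$ set. Sum the outputs to obtain $\hat F$ and $\hat G$.
4. First for $\theta'=\theta$ and then for $\theta'=\theta+\epsilon_{j+1}$, call

$$\textbf{Search}\big(j+1,\ \theta',\ \{x\in S:\hat F(x)\le L+2\epsilon_j,\ \hat G(x)\le\theta'+2\epsilon_j\}\big).$$

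**Run** Search$(0,-D,\prod_i\Gamma_i)$ until time $T$.

---

Since $\epsilon_*\ge T^{-C}$, Hölder continuity permits grids with $q\le CT^C$. Also, $J$ and $l_*$ are $O(\Lambda)$. The *deterministic version* of the algorithm sets $b=1$ and uses $\epsilon_{\det}$ in place of $\epsilon_*$.

### B. Theoretical Analysis

We first show how time averages, whose weights are nonnegative multiples of $1/m$, yield signed measurements. Write $\bar\tau=\max\{\tau,\tau_{\rm DM}\}$. All accuracies below are at least $1/\mathrm{poly}(T,\Lambda)$.

**Lemma 2 (Measurements).** *Let $b\le m$. A combination of at most $b$ values of $h$, with coefficients in $[-2,2]$, can be measured to accuracy $\alpha$ with high probability in time $\tilde O(\bar\tau+\tau b^2\sigma^2/\alpha^2)$. Only the requests that occur in the combination are played.*

*Proof of Lemma 2.* First consider an unweighted sum $h(z_1)+\dots+h(z_n)$ with $n\le b$. Give each point $m'=\lfloor m/n\rfloor$ slots of a window, and give the remaining slots to $z_1$. When $m=1$, this simply means holding $z_1$. If $y$ is the mean report, then

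$$\sum_{k=1}^n h(z_k)=\frac m{m'}\,y-\frac{m-nm'}{m'}\,h(z_1).$$

Both coefficients on the right are at most $2b$. We can estimate $y$ and $h(z_1)$ to accuracy $\alpha/(32b)$ using $O(1+\Lambda b^2\sigma^2/\alpha^2)$ reports each. This gives the sum to accuracy $\alpha/8$. Waiting for cycle boundaries adds $O(\bar\tau)$ time.

For general coefficients, separate the two signs and expand the absolute values in binary, up to error $\alpha/(2b)$. Up to error $\alpha/2$, the combination is then a weighted sum of $O(\Lambda)$ unweighted sums, with total absolute weight at most 4. □

**Lemma 3 (Estimation time).** *With high probability, every output of Algorithm 1 is within $\epsilon$ of $h$ on the received set, and its first $n$ calls take total time $\tilde O(n\tau+\mathcal T(\epsilon))$, where*

$$\mathcal T(\epsilon)=\tau\sigma^2\epsilon^{-2-1/a}+\tau\sigma\epsilon^{-1-1/a}+\tau\epsilon^{-1/(a+1/2)}+\tau_{\rm DM}\,\epsilon^{-1/a}.\tag{7}$$

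*For the deterministic version, the same holds with $\mathcal T_{\det}(\epsilon)=\tau\sigma^2\epsilon^{-2-1/a}+\bar\tau\epsilon^{-1/a}$.*

*Proof of Lemma 3.* A signed sum of at most $b$ details splits into $r+1$ combinations covered by Lemma 2.

Suppose a block contains a detail with $|\zeta|>\alpha$. After the other signs are fixed, at least one choice of its sign makes the sum exceed $\alpha$ in absolute value. The block is therefore split with high probability. Hence every detail is estimated within $\alpha$, and (5) bounds the total error by $2r(l_*+1)\alpha+\epsilon/2=\epsilon$.

We next count splits. Put $\alpha'=\alpha/(C\sqrt\Lambda)$. By Hoeffding's inequality, with high probability no block with $\sum\zeta^2\le\alpha'^2$ is split. Every split block thus satisfies $\sum\min\{1,\zeta^2/\alpha'^2\}\ge1$. Each detail belongs to $O(\Lambda)$ blocks, so by Lemma 1 the number of splits over all calls is at most

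$$C\Lambda^2\sum_{l\ge0}\min\Big\{2^{ld},\frac{2^{-2l\nu}}{\alpha'^2}\Big\}=\tilde O\big(\epsilon^{-1/(a+1/2)}\big).\tag{8}$$

The total number of details is $\tilde O(\epsilon^{-1/a})$. There are two cases.

If $b=1$, the total time is $\tilde O(\epsilon^{-1/a}(\bar\tau+\tau\sigma^2/\alpha^2))$. This proves the deterministic claim. When the formula in Algorithm 1 gives $b=1$, either $m=1$ or $\alpha<2\sigma$. Then $\bar\tau\le\tau_{\rm DM}+4\tau\sigma^2/\alpha^2$, and (7) follows.

If $b\ge2$, then $\bar\tau=\tau$ and $b\sigma\le\alpha$, so each block takes time $\tilde O(\tau)$. There are $n+\tilde O(\epsilon^{-1/a}/b)$ initial blocks, and $\tau/b\le2\tau_{\rm DM}+2\tau\sigma/\alpha$. Adding two blocks for each split in (8) completes the proof. □

**Lemma 4 (Search).** *Suppose all estimators meet their accuracies. Then the root call of Algorithm 2 never returns, there are at most $2^j$ calls at depth $j$, and every decision in a depth-$j$ set satisfies*

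$$G(x)\le\mathrm{OPT}+7\epsilon_j,\qquad F(x)\le L+7\epsilon_j.$$

*Proof of Lemma 4.* Let $x^\circ$ be an optimizer of (3), rounded to the grid. Say that a call is *critical* if $x^\circ\in S$ and $\theta\le G(x^\circ)\le\theta+\epsilon_j$. The root is critical.

We show by downward induction on $j$ that a critical call never returns and visits only thresholds at most $G(x^\circ)$. This is clear for $j=J$. For $j<J$, the point $x^\circ$ passes the latency filter.

- If $G(x^\circ)\le\theta+\epsilon_{j+1}$, the first child is critical, and the second is never reached.
- Otherwise, every threshold in the first subtree is below $\theta+\epsilon_{j+1}<G(x^\circ)$, and the second child, if reached, is critical.

This proves the claim. For $j\ge1$, the filters give $F\le L+6\epsilon_j$ and $G\le\theta+6\epsilon_j$ on a depth-$j$ set. Combine this with $\theta\le G(x^\circ)\le\mathrm{OPT}+\epsilon_J$. The case $j=0$ follows from boundedness and feasibility. The number of calls is bounded because the tree is binary. □

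**Theorem 1 (Upper bound).** *Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 2 satisfies*

$$\int_0^T\big(G(x(t))-\mathrm{OPT}\big)^+dt+V(T)=\tilde O(\tau_{\max}+T\epsilon_*).$$

*Its deterministic version satisfies the same bound with $\epsilon_{\det}$ in place of $\epsilon_*$.*

*Proof of Theorem 1.* We may assume $\epsilon_*<1$. By Lemmas 3 and 4, the left side is at most

$$14T\epsilon_J+\tilde O\Big(\sum_{j<J}\sum_{i=1}^D\epsilon_j\big(2^j\tau_i+\mathcal T_i(\epsilon_j)\big)\Big).$$

Here $\epsilon_j2^j=2D$. Each of the four terms of $\epsilon\mathcal T_i(\epsilon)$ is monotone in $\epsilon$, and (1) makes each at most $T\epsilon_*$ at $\epsilon=\epsilon_*$. The two noise terms are decreasing. The other two are $O(\tau_{\max})$ at $\epsilon=2D$.

Hence $\epsilon\mathcal T_i(\epsilon)=O(\tau_{\max}+T\epsilon_*)$ throughout $[\epsilon_*,2D]$, which proves the bound. The deterministic case is identical, using $\mathcal T_{\det}$ and (2). □

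## VI. Lower Bounds

Fix a domain and drop its index. From a function $h$ and a number $\Delta>0$, we form two instances:

- the *cost instance*, with $g=-h$ and $L=0$;
- the *latency instance*, with $f=-h$ and $L=-3\Delta/4$.

All other functions are zero and are reported without noise. We use *loss* for regret in the first instance and violation in the second. In both, the loss accumulates at a nonnegative rate.

Fix an algorithm, an instance type and a time $t\le T$. Given possibly random functions $h_0,\dots,h_K$, let $P_k$ be the joint law under $h_k$ of the algorithm's random seed and the reports issued by time $t$.

**Lemma 5 (Hidden optimum).** *Let $Q_1,\dots,Q_K$ be sets such that each request lies in at most $K/8$ of them. Suppose that for each $k\ge1$, with probability at least $7/8$,*

$$\|h_k\|\le1,\qquad\max h_k\ge3\Delta/4,\qquad h_k\le\Delta/2\ \text{ outside }Q_k,\tag{9}$$

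*where $\|\cdot\|$ is the RKHS norm. Suppose also that*

$$\frac1K\sum_{k=1}^K\mathrm{TV}(P_0,P_k)\le\frac12.\tag{10}$$

*Then some admissible instance has expected loss at least $\Delta t/16$.*

*Proof of Lemma 5.* Let $U_k$ be the fraction of $[0,t)$ spent in $Q_k$. By (10), $K^{-1}\sum_k\mathbb E_kU_k\le1/8+1/2$. Discarding the event that (9) fails loses at most another $1/8$. So some $k$ and some realization of $h_k$ satisfying (9) have $\mathbb E(1-U_k)\ge1/4$. This instance is feasible, and its loss rate outside $Q_k$ is at least $\Delta/4$. □

**Lemma 6 (Gaussian background).** *Let $v_1,\dots,v_K$ be fixed functions, let $\xi\sim N(0,I_K)$, and put $h_0=\sum_j\xi_jv_j$ and $h_k=h_0+uv_k$. If at most $n$ exact reports of the function are issued and $K\ge nu^2$, then (10) holds.*

*Proof of Lemma 6.* Each report is a linear measurement of the coefficient vector, in a direction determined by the seed and earlier reports. Orthogonalize this direction against the earlier ones. Either the report is redundant, or it is equivalent to a measurement along a new orthogonal unit vector $\bar w$.

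Given the past, that measurement is $N(0,1)$ under $P_0$ and $N(u\bar w_k,1)$ under $P_k$. The chain rule gives $\sum_k\mathrm{KL}(P_0\|P_k)\le nu^2/2$. The inequalities of Pinsker and Jensen now give (10). □

**Theorem 2 (Lower bound).** *In the model of Section III, every algorithm has an instance with $\mathbb ER(T)=\tilde\Omega(\tau_{\max}+T\epsilon_*)$ and an instance with $\mathbb EV(T)=\tilde\Omega(\tau_{\max}+T\epsilon_*)$. For deterministic algorithms, both statements hold with $\epsilon_{\det}$ in place of $\epsilon_*$.*

*Proof of Theorem 2.* Divide $[0,1]^d$ into $K\ge8$ equal cubes $Q_k$. Rounding $K$ up to a $d$-th power changes only constants. Let $\psi_k$ be scaled copies of a fixed smooth bump, supported inside $Q_k$, with values in $[0,1]$ and maximum 1. For every $\omega\in\mathbb R^K$,

$$\Big\|\sum_k\omega_k\psi_k\Big\|\le CK^a\|\omega\|_2.\tag{11}$$

For integer $s$ this follows from scaling and disjointness. For other $s$ it follows by interpolating between $L^2$ and $H^{\lceil s\rceil}$.

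Let $w_{nk}$ be the average of $\psi_k(x(\cdot))$ over window $n$. Then $w_{nk}\ge0$ and $\sum_kw_{nk}\le1$. Take $t=T$ unless stated otherwise.

In Steps 1–3, take $h_0=0$, $h_k=\Delta\psi_k$ and $\Delta=cK^{-a}$ with $c\le1$. Condition (9) holds by (11), so only (10) needs checking.

*Step 1: The number of decisions.* Use exact reports. The runs under $h_0$ and $h_k$ agree unless the former visits $Q_k$. Thus (10) holds for $K\ge2\lceil t/\tau_{\rm DM}\rceil$. This gives loss $cTM^{-a}$. Taking $t=\tau_{\rm DM}$ instead gives loss $c\tau_{\rm DM}$.

*Step 2: Large noise.* For $\sigma>0$, use independent $N(0,\sigma^2)$ noise. Then

$$\frac1K\sum_k\mathrm{KL}(P_0\|P_k)=\frac{\Delta^2}{2\sigma^2K}\,\mathbb E_0\sum_{n,k}w_{nk}^2\le\frac{N\Delta^2}{2\sigma^2K}.$$

So (10) holds for $K^{2a+1}\ge N/\sigma^2$, giving loss $cT\min\{1,(\sigma^2/N)^{a/(2a+1)}\}$.

*Step 3: Dilution.* Keep the Gaussian noise, and couple the runs under $h_0$ and $h_k$ one report at a time. If they agree before report $n$, a maximal coupling separates them there with probability at most $\Delta w_{nk}/(2\sigma)$. Hence

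$$\frac1K\sum_k\mathrm{TV}(P_0,P_k)\le\frac{\Delta}{2\sigma K}\,\mathbb E_0\sum_{n,k}w_{nk}\le\frac{N\Delta}{2\sigma K}.$$

So (10) holds for $K^{a+1}\ge N/\sigma$, giving loss $cT\min\{1,(\sigma/N)^{a/(a+1)}\}$.

*Step 4: The number of reports.* Apply Lemma 6 with

$$v_k=\beta\psi_k,\qquad\beta=cK^{-a-1/2},\qquad u=4\sqrt{2\ln(32K)},\qquad\Delta=u\beta.$$

With probability at least $7/8$, both $\|\xi\|_\infty\le u/4$ and $\|\xi\|_2\le4\sqrt K$. Since $u\le C\sqrt K$, (11) shows that (9) holds on this event.

We can arrange $K\ge Nu^2$ with $K=O(N\log(2N))$. This gives loss $\tilde\Omega(TN^{-a-1/2})$. Taking $t=\tau$ instead gives loss $c\tau$. Maximizing over the domains proves the first assertion.

*Step 5: Deterministic algorithms.* Take $K\ge2\lceil N\rceil$ and $\Delta=cK^{-a}$. Run the algorithm with all reports equal to zero. Record the vectors $w_n$, including one for the final partial window if there is one.

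Let $\Pi$ be the orthogonal projection onto the complement of their span. Its trace is at least $K/2$, so some $\Pi_{kk}\ge1/2$. Put $h=2\Delta\sum_j\Pi_{jk}\psi_j$. Then $\|h\|\le1$ by (11), and $\max h\ge\Delta$.

All window averages of $h$ along the recorded run are zero. With exact reports, the algorithm therefore repeats that run on $h$, and its loss is at least $3\Delta T/4\ge cTN^{-a}$. Together with the earlier steps, this proves the second assertion. □

Taking $\delta=1/T$ in Theorem 1, the two theorems give the rates stated in Section I.

**Remark 1.** *A domain benefits polynomially from fast switching in cumulative loss only if $\nu<d$ and $\sigma\ll N^{-\nu/d}$. If $\nu\ge d$, then $TN^{-a}\le\tau$ already. If $\sigma\ge N^{-a}$, the first term of (1) dominates $N^{-a}$.*

## VII. Arbitrary Kernels

In this section each request set $\mathcal X_i$ is finite, reports are exact, and decisions may change at any time. The functions lie in the unit ball of the RKHS of an arbitrary known kernel $\mathsf k_i$ with $\max_x\mathsf k_i(x,x)=1$. Constants depend only on $D$, and $\Lambda=\ln(eT\prod_i|\mathcal X_i|)$.

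Write $\phi(x)=\mathsf k(x,\cdot)$ and define

$$\rho_n=\max_{x_1,\dots,x_n}\ \min_{j\le n}\ \mathrm{dist}\big(\phi(x_j),\ \mathrm{span}\{\phi(x_1),\dots,\phi(x_{j-1})\}\big).$$

Thus $\rho_n$ is the largest noise-free posterior standard deviation that can persist through $n$ queries. We have $\rho_n\le\rho_1=1$.

**Lemma 7 (Width).** *Suppose $\rho_n\ge1/n$, and put $K_n=\lfloor n/(6\log_2(2n))\rfloor$. For every subspace $U$ of dimension at most $K_n$, some $\phi(x)$ has distance at least $\rho_n/2$ from $U$.*

*Proof of Lemma 7.* Let $\eta$ be the largest such distance, and write $K=K_n$. The Gram matrix of a sequence attaining $\rho_n$ has determinant at least $\rho_n^{2n}$. Its eigenvalues are at most $n$, and all but the largest $K$ sum to at most $n\eta^2$. The arithmetic–geometric mean inequality gives $\rho_n^{2n}\le n^K(2\eta^2)^{n-K}$. Therefore

$$(2\eta^2/\rho_n^2)^{n-K}\ge n^{-3K}\ge2^{-n/2}\ge2^{-(n-K)},$$

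and $\eta\ge\rho_n/2$. □

**Theorem 3 (Every kernel).** *For finite request sets, exact reports and unrestricted switching, the minimax rates of randomized and of deterministic algorithms are, respectively,*

$$\tilde\Theta\Big(\max_i\ \tau_i\max_{n\le N_i}\sqrt n\,\rho_{i,n}\Big)\qquad\text{and}\qquad\tilde\Theta\Big(\max_i\ \tau_i\max_{n\le N_i}n\,\rho_{i,n}\Big).$$

*Proof of Theorem 3.* In either case, let $B_i\ge1$ denote the inner maximum.

*Upper bounds.* Run Algorithm 2 on $\prod_i\mathcal X_i$, with $\epsilon_*$ replaced by $D\max_iB_i/\lfloor N_i\rfloor$. If this number is at least 1, the bound is trivial. Otherwise, for each required accuracy $\epsilon$, put $n=\lceil B/\epsilon\rceil\le N$.

It suffices to construct an estimator whose first $p$ calls take time $\tilde O(\tau(n+p))$. By Lemma 4, each depth then contributes $\tilde O(\max_i\tau_iB_i)$ to the loss, as does the final decision.

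Declare a received point a *pivot* if its feature has distance greater than $\rho_n$ from the span of the earlier pivots. There are fewer than $n$ pivots, and we measure each by holding it. This determines $h(x)$ up to $\langle h,v\rangle$, where $v$ is the residual of $\phi(x)$ and $\|v\|\le\rho_n$. In the deterministic case $\rho_n\le B/n\le\epsilon$, so the estimator is complete.

In the randomized case $\rho_n/\sqrt n\le\epsilon$, and we also estimate the residual term. Any linear combination of received values can be read in two windows, by time-sharing in proportion to its positive and its negative coefficients.

At call $p$, let $H_p$ be the orthogonal complement of the old feature span in the new one. Let $h_p$ be the projection of $h$ onto $H_p$. Measuring $\langle h,\xi\rangle$ for $C\Lambda$ standard Gaussian vectors $\xi\in H_p$ gives, with high probability, an estimate $e_p$ of $\|h_p\|^2$ within a factor 2. Now draw $n_p=\lceil C\Lambda(1+ne_p)\rceil$ fresh such vectors and set

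$$\hat h_p=\frac1{n_p}\sum_\xi\langle h,\xi\rangle\,\xi.$$

Estimate $\langle h,v\rangle$ by $\langle\sum_p\hat h_p,v\rangle$. The time bound follows from $\sum_p\|h_p\|^2\le1$.

To bound the error, consider the complete search tree, ignoring stopping. Its ordered list of depth-$j$ sets depends only on the randomness at smaller depths, and the actual run sees a prefix of this list. Condition on the list and on the $e_p$.

Write $v_p$ for the projection of $v$ onto $H_p$. The error is a sum of independent centered variables. For each $p$, there are $n_p$ of them, with subexponential norm at most $C\|h_p\|\|v_p\|/n_p$. By Bernstein's inequality [16], with high probability the error is at most

$$C\Big(\Lambda\sum_p\frac{\|h_p\|^2\|v_p\|^2}{n_p}\Big)^{1/2}+C\Lambda\max_p\frac{\|h_p\|\|v_p\|}{n_p}\le\frac{\|v\|}{\sqrt n}\le\epsilon.$$

Here we used $1+ne_p\ge\max\{n\|h_p\|^2/2,\sqrt n\|h_p\|\}$ and a large enough constant in $n_p$. A union bound covers all calls and requests.

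*Lower bounds.* Fix a domain and choose $n$ attaining $B$, so that $\rho_n\ge1/n$.

A loss of $c\tau$ is always unavoidable. Indeed, take $h=\pm\phi(x)$ with $\|\phi(x)\|=1$ and $\Delta=1$. The sign is unknown throughout the first window. We may therefore assume $n\ge C\Lambda^3$ for a large $C$.

Run a deterministic algorithm for $K_n$ windows with zero reports and $\Delta=\rho_n/2$. Let $U$ be the span of the window-averaged features. Lemma 7 gives a unit vector $h\perp U$ with $\max h\ge\Delta$. The run is unchanged on $h$, so its loss is at least $c\tau K_n\rho_n=\tilde\Omega(\tau B)$.

For randomized algorithms, choose $x_1,x_2,\dots$ greedily, each maximizing the distance $\eta_j$ of its feature from the span of the earlier ones. Let $v_j$ be the Gram–Schmidt vectors. The $\eta_j$ are nonincreasing, so for $j\le K_n$ Lemma 7 gives

$$\rho_n/2\le v_j(x_j)=\eta_j\le\rho_j\le B/\sqrt j.$$

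Put $K=\lfloor K_n/2\rfloor$ and keep only the indices $K<j\le2K$. For every $x$,

$$\sum_jv_j(x)^2\le\eta_{K+1}^2\le C\Lambda\rho_n^2.\tag{12}$$

Hence each request lies in at most $C\Lambda\le K/8$ of the sets $Q_k=\{v_k>\rho_n/8\}$.

Apply Lemma 6 to the functions $\beta v_j$, with $\beta=1/(5\sqrt K)$, $u=C\Lambda\le\sqrt K$ and $\Delta=u\beta\rho_n/2$. By (12) and a union bound, with probability at least $7/8$ we have $\max|h_0|\le\Delta/4$ and $\|\xi\|_2\le4\sqrt K$. These imply (9). Lemma 5 with $t=\tau\lfloor K/u^2\rfloor$ gives loss at least $c\tau\sqrt K\rho_n/u=\tilde\Omega(\tau B)$. □

## VIII. Related Work and Discussion

### A. Previous work details

The model comes from [14], which adapts the optimistic constrained BO method of Xu et al. [18] and gives no lower bound. Without constraints or averaging, the first and fourth terms of (1) are the familiar noisy and noise-free Matérn rates. See Scarlett et al. [15] and Iwazaki and Takeno [8]. To our knowledge, the minimax regret for $\tau_{\rm DM}<\tau_i$ was unknown even with one domain and no constraint.

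Zhang et al. [19] study Gaussian process bandits with feedback averaged over cells of a prescribed partition. They prove upper bounds on the quality of a recommended cell under a Bayesian prior. Lau et al. [10] study linear bandits with one bit of feedback per batch, a different restriction from ours.

The closest earlier phenomenon is in approximation theory. Mathé [11] showed that random linear measurements gain a factor of about $n^{-1/2}$ in uniform approximation of Sobolev functions, and Kunsch [9] developed the method for general RKHSs. This accounts for the exponent in the third term of (1), and the Gaussian estimator in Section VII is an incremental form of theirs. Their measurements are exact and unrestricted, and cost nothing to make. Under the constraints of Section III they are noisy, limited by the decision clock, and charged in regret and violation.

Several other tools are borrowed. Pooled tests and random signs come from group testing [6] and sketching [4]. Searching over the optimal value is the idea behind level-set methods [1]. Lemma 6 follows lower-bound arguments for adaptive sensing [2], [13], and Lemma 7 adapts the determinant method of [5]. The deterministic lower bounds use the classical fooling argument [12].

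### B. Future work

- We have not optimized the logarithmic factors or the dependence on $D$.
- Our domains are stationary and respond immediately, and reconfiguration is free. Settling times and unknown averaging weights are not covered.
- Theorem 3 treats exact reports and unrestricted switching only. The rate for a general kernel with noise and a finite decision clock remains open.

## IX. Conclusion

For Matérn domains with aligned cycles and time-averaged reports, we determined, up to logarithmic factors, how the optimal regret and hard violation of SLA decomposition depend on every clock. When reports are infrequent but accurate and the functions are rough, an orchestrator should change its decision many times between reports, and it must randomize to gain from doing so.
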